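# Complexity Lower Bounds for Relaxing the Selective-Door Criterion in Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The selective-door criterion of Shimokawa (2025) determines when a partial regression coefficient equals a controlled total effect. This paper asks whether the requirement of zero bias can be relaxed. First, we show that a covariate set satisfying the criterion can be found, or ruled out, in linear time in every acyclic directed mixed graph. Second, we show that tolerating a small bias makes covariate selection $\Sigma_2^p$-hard. Fix a rational $\rho\ge1$ and $\delta\in(0,1)$, and consider diagrams on $N$ vertices with path coefficients in $[1,\rho]$ and unknown error variances. It is $\Sigma_2^p$-hard to tell whether some covariate set has worst-case bias at most $2^{-N^{1-\delta}}$ or every set has worst-case bias at least $2^{N^{1-\delta}}$. For $\rho>1$, this remains true when all error variances equal one. For $\rho=1$, the problem is $\Sigma_2^p$-complete and the exponent cannot be raised above one. Third, when only the signs of the path coefficients are known, it is NP-hard to decide whether some covariate set makes the coefficient a guaranteed lower bound on the effect. Both hardness results hold for a randomized treatment with one mediator, baseline covariates, and hidden variables.

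## 1 Introduction

A regression that includes post-treatment variables is often read as estimating the part of an effect that does not pass through them. Shimokawa (2025) determined when this reading is correct in linear structural equation models (SEMs). His selective-door criterion is sufficient, and generically necessary, for the bias to vanish, and it contains the d-separation, single-door, and back-door criteria as special cases. He also expressed post-treatment bias through the biases of the other coefficients in the regression. In applications, however, often no available covariate set satisfies the criterion. One would then settle for a set whose bias is small, or at least has a known direction.

A simple example shows what a refined criterion would have to detect. Let $X\to M\to Y$ and $X\to Y$, let a hidden variable $U$ affect both $M$ and $Y$, and let every path coefficient equal one. We regress $Y$ on $X$ and $M$. Suppose that $U$ reaches $Y$ by one edge and reaches $M$ through $j$ consecutive diamonds, each consisting of two parallel paths. Then the bias never exceeds $2^{-j}$ in absolute value, whatever the error variances. If the two connections are exchanged, it can approach $2^j$. Both diagrams violate the criterion in the same way, although the first regression is almost exact.

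The main contribution of this paper is to show that, under standard complexity assumptions, no efficient refinement can make this distinction in general. For zero bias, we solve covariate selection in linear time. For small bias, we prove that selection is hard for the second level of the polynomial hierarchy, even if one only has to separate exponentially small bias from exponentially large bias. This holds when the path coefficients are known exactly and the error variances are not. It also holds when the error variances are known exactly and the path coefficients are known to within one percent. Finally, we prove that selecting covariates for a one-sided guarantee is NP-hard when only signs are known.

We now review the closest work. Van der Zander et al. (2019) find adjustment sets for total effects in linear time, and Wienöbst et al. (2024) do so for front-door sets. Our algorithm follows their pattern of restricting to ancestors and discarding unusable vertices. The size of the bias has been computed for particular small diagrams, for example by Ding and Miratrix (2015). VanderWeele and Robins (2010) give sufficient conditions for its direction in signed diagrams, and Peña (2020) determines the signs of partial covariances in singly connected diagrams.

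The closest hardness results come from optimization. Tunçel (1999) proved that a condition number measuring worst-case weighted least squares solutions is NP-hard to approximate within exponential factors; see also Dadush et al. (2020). Those results concern one given matrix. To our knowledge, no lower bound was previously known for choosing covariates under either relaxation considered here.

Section 2 fixes the terminology, and Section 3 states the results. Section 4 compares them with earlier work and describes their scope. Section 5 concludes. The proofs are collected in the Appendix.

## 2 Preliminaries

### 2.1 Model Setup

Let $\mathbf V$ be a set of $N$ centered random variables, some of which may be hidden. They satisfy

$$
v=\sum_{w\to v}a_{vw}\,w+u_v,\qquad v\in\mathbf V,
$$

where the directed edges form no cycle and the errors $u_v$ have a positive definite covariance matrix. Correlated errors are joined by bidirected edges. The resulting diagram $G$ is an acyclic directed mixed graph (ADMG).

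Fix a treatment $X$, an outcome $Y$, and a covariate set $\mathbf Z\subset\mathbf V\setminus\{X,Y\}$. Let $\beta$ be the coefficient of $X$ in the population least squares regression of $Y$ on $X$ and $\mathbf Z$. The *controlled total effect* $\tau$ is the sum, over the directed paths from $X$ to $Y$ that avoid $\mathbf Z$, of the products of their path coefficients. The *bias* is $\gamma=\beta-\tau$.

### 2.2 The Selective-Door Criterion

A path is *open* given a set if none of its interior non-colliders is in the set and each of its colliders is in the set or has a descendant there. A *back-door path* from $p$ is a path whose first edge has an arrowhead at $p$.

**Definition 2.1** (Selective-door criterion; Shimokawa, 2025). Let $\mathbf S=\mathbf Z\cup\{X\}$. Call $p\in\mathbf S$

- *exposed* if $p=X$ or some directed path from $X$ to $p$ has no interior vertex in $\mathbf Z$;
- *confounded* if some back-door path from $p$ to $Y$ is open given $\mathbf S\setminus\{p\}$.

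The set $\mathbf Z$ satisfies the *selective-door criterion* if no element of $\mathbf S$ is both exposed and confounded.

If the criterion holds, then $\gamma=0$. Otherwise, $\gamma\ne0$ for almost all parameters (Shimokawa, 2025, Theorems 3.1 and 3.7). We use these two facts only to interpret our results.

### 2.3 Mediation Designs

Our lower bounds hold in the following restricted setting.

**Definition 2.2** (Mediation design). A *mediation design* is a diagram without bidirected edges, together with vertices $X,M,Y$ and a set $\mathbf O\subset\mathbf V\setminus\{X,M,Y\}$, such that

1. $X$ has no parents, and its only descendants are $M$ and $Y$;
2. the edges $X\to M$, $M\to Y$, and $X\to Y$ are present.

A covariate set is *admissible* if $\{M\}\subset\mathbf Z\subset\{M\}\cup\mathbf O$.

Thus the treatment is randomized, and $\mathbf O$ is the set of observed baseline covariates. Every admissible set has the same target, the direct effect $\tau=a_{YX}$. Write

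$$
\alpha=a_{MX},\qquad \tilde M=M-\alpha X,\qquad \tilde Y=Y-a_{YX}X-a_{YM}M .
$$

The next statement is the special case of Theorem 3.6 of Shimokawa (2025) that we need.

**Proposition 2.3.** *In a mediation design, every admissible set satisfies $\gamma=-\alpha\theta_M$, where $\theta_M$ is the coefficient of $\tilde M$ in the regression of $\tilde Y$ on $\tilde M$ and $\mathbf Z\setminus\{M\}$.*

## 3 Covariate Selection and Bias

### 3.1 Problem Formulation

We consider three requirements on a covariate set: that its bias be zero, that it be small, and that it have a prescribed sign.

The second requirement needs information on magnitudes. For a diagram without bidirected edges and $\rho\ge1$, define the *worst-case bias*

$$
\Delta_\rho(\mathbf Z)=\sup\bigl\{|\gamma| : \text{all path coefficients lie in }[1,\rho],\ \text{all error variances are positive}\bigr\}.
$$

Let $\Delta^1_\rho(\mathbf Z)\le\Delta_\rho(\mathbf Z)$ be the same supremum with all error variances equal to one. In a mediation design, $\tau\in[1,\rho]$, so these quantities also measure the relative error up to a factor $\rho$. Since $\rho$ is fixed, the input to our problems is a graph with no numerical data.

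The class $\Sigma_2^p$ consists of the problems of the form "does there exist $x$ such that, for all $y$, a polynomial-time condition holds?", where $x$ and $y$ have polynomial length. It contains both NP and coNP and is believed to be larger than either.

### 3.2 Zero Bias

**Theorem 3.1** (Exact selection). *Let $G$ be an ADMG, and let $\mathbf I\subset\mathbf R\subset\mathbf V\setminus\{X,Y\}$. In time linear in the size of $G$, one can find a set $\mathbf Z$ with $\mathbf I\subset\mathbf Z\subset\mathbf R$ that satisfies the selective-door criterion, or determine that none exists.*

Mediators to be held fixed are placed in $\mathbf I$. Hidden variables, and the vertices of causal paths that should remain open, are left out of $\mathbf R$.

For $\rho>1$, the parameters in the definition of $\Delta_\rho$ fill a set with nonempty interior. Hence $\Delta_\rho(\mathbf Z)=0$ exactly when the criterion holds, and Theorem 3.1 decides whether some admissible set has zero worst-case bias.

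### 3.3 Main Result

A positive tolerance changes the problem completely.

**Theorem 3.2** (Approximate selection). *Fix a rational $\rho\ge1$ and $\delta\in(0,1)$, and let $\varepsilon_N=2^{-N^{1-\delta}}$.*

*(i) Given a mediation design on $N$ vertices, it is $\Sigma_2^p$-hard to distinguish between the following cases:*

- *(a) some admissible set satisfies $\Delta_\rho(\mathbf Z)\le\varepsilon_N$;*
- *(b) every admissible set satisfies $\Delta_\rho(\mathbf Z)\ge1/\varepsilon_N$.*

*(ii) Given also one admissible set $\mathbf Z$, it is coNP-hard to distinguish $\Delta_\rho(\mathbf Z)\le\varepsilon_N$ from $\Delta_\rho(\mathbf Z)\ge1/\varepsilon_N$.*

*(iii) If $\rho>1$, both statements also hold with $\Delta^1_\rho$ in place of $\Delta_\rho$.*

The mechanism has two parts. Extreme error variances select a chain of colliders, along which the bias is multiplied step by step. Including a baseline covariate can reverse the direction in which one step amplifies the bias. The analyst therefore orients the edges of a graph, and the unknown parameters then choose a long path in it.

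The theorem constrains every possible refinement of the criterion, whatever its form.

**Corollary 3.3.** *Fix $\rho$ and $\delta$ as above. Consider any rule that accepts or rejects admissible sets in mediation designs, and whose acceptances have certificates of polynomial size that can be checked in polynomial time. Unless $\mathrm{NP}=\mathrm{coNP}$, the rule accepts some set with $\Delta_\rho\ge1/\varepsilon_N$ or rejects some set with $\Delta_\rho\le\varepsilon_N$. Moreover, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm distinguishes (a) from (b), even with a satisfiability oracle.*

For $\rho=1$, both the complexity classes and the exponent in Theorem 3.2 are sharp.

**Proposition 3.4.** *In a diagram on $N$ vertices without bidirected edges, every covariate set satisfies*

$$
\Delta_1(\mathbf Z)=0\qquad\text{or}\qquad N^{-N/2}\le\Delta_1(\mathbf Z)\le N^{N/2}+2^N .
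$$

*For a given rational $\varepsilon$, deciding whether $\Delta_1(\mathbf Z)\le\varepsilon$ is in coNP. In a mediation design, deciding whether some admissible set has this property is in $\Sigma_2^p$.*

Thus, for $\rho=1$, the exponent $1-\delta$ cannot be replaced by $1+\delta$. The gap in Theorem 3.2 covers almost the entire range of nonzero values on this scale.

### 3.4 Bias of Known Direction

A *signed* mediation design prescribes the sign of each path coefficient. The magnitudes and the error variances are arbitrary positive numbers. If $\gamma\le0$ for all such parameters, then the regression coefficient is a guaranteed lower bound on the direct effect.

**Theorem 3.5** (One-sided selection). *Given a signed mediation design, it is NP-hard to distinguish between the following cases:*

- *(a) some admissible set satisfies $\gamma\le0$ for all parameters with the prescribed signs;*
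- *(b) for every admissible set, $\gamma$ takes every real value as these parameters vary.*

*Under the exponential time hypothesis, the cases cannot be distinguished in time $2^{o(N)}$.*

This obstacle involves no bounds on magnitudes. It arises because omitting a covariate blocks its collider paths only when its descendants are omitted too, which couples the choices made in different parts of the diagram.

## 4 Discussion

### 4.1 Relationship to Earlier Hardness Results

Part (ii) of Theorem 3.2 is the statement nearest to Tunçel (1999) and to the hardness of computing circuit ratios noted by Dadush et al. (2020). It differs in that the input is a causal diagram whose coefficients are all positive and nearly equal, and in that, for $\rho>1$, the error variances may be fixed. Part (i) and Theorem 3.5 concern the choice of regressors, which has no counterpart in those papers.

We borrow three ideas:

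- A least squares solution is an average of basic solutions. This goes back to Jacobi; see Ben-Tal and Teboulle (1990).
- Systems of two-term equations are solved by multiplying gains along paths, as in generalized network flows.
- Orienting edges to avoid long paths leads to the second level of the polynomial hierarchy, as Ko and Lin (1995) showed for circuits.

### 4.2 Relationship to Sensitivity Analysis

Sensitivity analyses such as that of Cinelli and Hazlett (2020) bound the bias through assumptions on a few summaries of the omitted variables. Our results concern bounds derived from edge-by-edge assumptions on a large diagram, and they do not conflict with those methods.

They are also worst-case results. The diagrams used for Theorem 3.2 contain exponentially large total effects, although every individual path coefficient is at most $\rho$. We make no claim about models whose covariance matrices are well conditioned.

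## 5 Conclusion

Sets satisfying the selective-door criterion can be found in linear time. Asking only for small worst-case bias makes selection $\Sigma_2^p$-hard, and asking only for a known direction makes it NP-hard. Both lower bounds already hold in a randomized experiment with one mediator, where the formula for post-treatment bias has a single term.

Theorem 3.2 does not cover the case in which the path coefficients are known exactly and the ratios of the error variances are bounded by a constant. This case, and that of well-conditioned models, remain open.

## 6 Appendix

### 6.1 Basic Solutions of a Regression

Let $\xi_1,\dots,\xi_\nu$ be uncorrelated variables, called *sources*, with variances $\omega_i>0$. Consider regressors $C\xi$ and an outcome $b^\top\xi$, where $C$ is a $k\times\nu$ matrix of rank $k$.

The *equation of source $i$* is $\sum_pC_{pi}\theta_p=b_i$. A *basis* is a set $J$ of $k$ sources whose column submatrix $C_J$ is nonsingular. The *basic solution* $\theta^J$ solves the equations of the sources in $J$.

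**Lemma 6.1** (Jacobi). *The vector of regression coefficients is the weighted average of the basic solutions $\theta^J$, with weights proportional to $\det(C_J)^2\prod_{i\in J}\omega_i$. Each basic solution is a limit of such vectors as the variances vary.*

*Proof.* Let $\Omega=\operatorname{diag}(\omega)$, and let $C^{(p)}$ be $C$ with row $p$ replaced by $b^\top$. Cramer's rule and the Cauchy–Binet formula give

$$
\theta_p=\frac{\det(C\Omega C^{(p)\top})}{\det(C\Omega C^\top)}
=\frac{\sum_J\det C_J\,\det C^{(p)}_J\prod_{i\in J}\omega_i}{\sum_J\det(C_J)^2\prod_{i\in J}\omega_i},
\qquad
\theta^J_p=\frac{\det C^{(p)}_J}{\det C_J}.
$$

For the last claim, give the sources in $J$ a common variance tending to infinity, and fix the other variances. ∎

### 6.2 Proofs

**Proof of Proposition 2.3.** The variables $\tilde M$, $\tilde Y$, and those in $\mathbf Z\setminus\{M\}$ are linear combinations of errors other than $u_X=X$. The residual of the stated regression is therefore uncorrelated with $X$ as well as with its own regressors. Substituting the definitions of $\tilde M$ and $\tilde Y$ thus gives the regression of $Y$ on $X$ and $\mathbf Z$. In it, $X$ has coefficient $a_{YX}-\alpha\theta_M$. ∎

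For Theorem 3.1, let $\mathbf A(\mathbf Z)$ consist of $\mathbf S\cup\{Y\}$ and all their ancestors. Let $G_{\mathbf Z}$ be the subgraph induced on $\mathbf A(\mathbf Z)$, with all directed edges leaving $\mathbf S$ deleted. Let $\mathbf K(\mathbf Z)$ be the connected component of $Y$ in $G_{\mathbf Z}$, ignoring the types and directions of edges.

**Lemma 6.2.** *A vertex $p\in\mathbf S$ is confounded if and only if $p\in\mathbf K(\mathbf Z)$.*

*Proof.* Every vertex of an open back-door path from $p$ to $Y$ is an endpoint, a collider, or an ancestor of one of these. It therefore lies in $\mathbf A(\mathbf Z)$. No edge of the path leaves $\mathbf S$, so the path lies in $G_{\mathbf Z}$.

Conversely, take a path from $p$ to $Y$ in $G_{\mathbf Z}$ with the fewest colliders. As no edge leaves $\mathbf S$, it is a back-door path whose interior non-colliders lie outside $\mathbf S$.

Suppose that a collider $c$ is neither in $\mathbf S\setminus\{p\}$ nor an ancestor of that set. Since $c\in\mathbf A(\mathbf Z)$, there is a directed path from $c$ that meets $\mathbf S\cup\{Y\}$ only in its last vertex $q$, and $q\in\{p,Y\}$. This directed path lies in $G_{\mathbf Z}$.

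Follow the original path from its endpoint other than $q$ until it first meets the directed path, and then follow the directed path to $q$. The meeting occurs no later than $c$, and the meeting vertex is not a collider of the new path. The new path has fewer colliders, a contradiction. Hence the chosen path is open. ∎

**Proof of Theorem 3.1.** Call a set *valid* if it satisfies the criterion and lies between $\mathbf I$ and $\mathbf R$. Put $\mathbf A=\mathbf A(\mathbf I)$.

If $\mathbf Z$ is valid, so is $\mathbf Z\cap\mathbf A$. Indeed, $G_{\mathbf Z\cap\mathbf A}$ is a subgraph of $G_{\mathbf Z}$. Also, every directed path ending in $\mathbf A$ lies in $\mathbf A$, so no additional vertex becomes exposed. It therefore suffices to search between $\mathbf I$ and $\mathbf R\cap\mathbf A$. All sets in this range have $\mathbf A(\mathbf Z)=\mathbf A$.

Start with $\mathbf Z=\mathbf R\cap\mathbf A$, and repeat the following step. If no vertex is both exposed and confounded, return $\mathbf Z$. Otherwise, take such a vertex $p$. If $p\in\mathbf I\cup\{X\}$, report failure. If not, remove $p$ from $\mathbf Z$.

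We claim that the current set contains every valid subset of $\mathbf A$. Let $\mathbf Z'\subset\mathbf Z$ be valid, and suppose that the chosen vertex $p$ belongs to $\mathbf Z'\cup\{X\}$. Then $p$ is exposed for $\mathbf Z'$. Moreover, $G_{\mathbf Z}$ is a subgraph of $G_{\mathbf Z'}$, so $p$ is confounded for $\mathbf Z'$ by Lemma 6.2. This contradicts validity. Removal thus preserves the claim, and a report of failure is correct.

For the running time, maintain two searches inside $\mathbf A$. One is an undirected search for $\mathbf K(\mathbf Z)$. The other is a directed search from $X$ that stops at vertices of $\mathbf Z$. A vertex $p$ is removed only after both searches have reached it, and its removal only restores the edges leaving $p$. Both searches can therefore be resumed from $p$, and each edge is scanned a bounded number of times. ∎

The proof of Theorem 3.2 starts from the following problem.

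**Lemma 6.3.** *Let $F$ be a graph with arcs, undirected edges, and vertices $s\ne t$. It is $\Sigma_2^p$-hard to decide whether the undirected edges can be oriented so that there is no directed Hamiltonian path from $s$ to $t$. Without undirected edges, the problem is coNP-hard.*

*Proof.* Given a 3-CNF formula $\varphi(x,y)$, it is $\Sigma_2^p$-hard to decide whether some assignment to $x$ makes $\varphi(x,\cdot)$ unsatisfiable (Stockmeyer, 1976).

Apply the standard reduction to directed Hamiltonian path (Sipser, 2013, proof of Theorem 7.46). For each variable, it builds a row of vertices in which consecutive vertices are joined by two opposite arcs. That proof establishes two properties.

- Every Hamiltonian path from $s$ to $t$ traverses each row in one direction, apart from detours to clause vertices. No detour replaces the step between the first two vertices of a row.
- The vectors of directions that occur are exactly the satisfying assignments.

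For each variable in $x$, replace the two arcs between the first two vertices of its row by an undirected edge. Orienting this edge deletes one of the arcs and so fixes the value of the variable. The last claim is the case in which $x$ is empty. ∎

**Proof of Theorem 3.2.** Let $F$ be an instance of Lemma 6.3 with $n$ vertices. Give each undirected edge a reference orientation, and write every arc or edge as $e=(v,w)$. Let $m\ge\max(n,8)$ be an even integer, to be chosen in Step 6, and put

$$
K=2^m,\qquad L=4m+2,\qquad \Gamma=K\rho^L .
$$

Define the integer $j_0\ge1$ by

$$
2^{j_0}\le\rho^2\Gamma^{n-1}/\sqrt K<2^{j_0+1}. \tag{6.1}
$$

Then $j_0=O(nm)$. Constants and polynomials in this proof may depend on $\rho$.

*Step 1: the design.* A *plain block* is a directed path with two edges. A *diamond* consists of two such paths in parallel. A $(j,h)$*-link* is a series of $h$ blocks, $j$ of which are diamonds, with new hidden interior vertices.

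A $(j,h)$-link contains $2^j$ directed paths, each with $2h$ edges. Its total effect, which we call its *value*, therefore ranges over $[2^j,2^j\rho^{2h}]$. The endpoints are attained when its coefficients all equal $1$ or all equal $\rho$.

The *principal* vertices are $X$, $Y$, and the following:

- a vertex $Z_v$ for each vertex $v$ of $F$, where $M=Z_t$;
- hidden vertices $U_0$ and $U_e$, one for each arc or edge $e$;
- a vertex $W_e$ for each undirected edge $e$.

Let $\mathbf O$ consist of the $Z_v$ with $v\ne t$ and all the $W_e$. In addition to $X\to M\to Y$ and $X\to Y$, add these connections.

| For | Connections |
|---|---|
| each $e=(v,w)$ | an $(m,2m+1)$-link from $U_e$ to $Z_v$, and a $(0,2m+1)$-link from $U_e$ to $Z_w$ |
| each undirected $e=(v,w)$ | a $(0,1)$-link from $U_e$ to $W_e$, and a $(2m,2m)$-link from $W_e$ to $Z_w$ |
| $U_0$ | a $(j_0,j_0)$-link to $Z_s$, and the edge $U_0\to Y$ |
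| each $v\ne t$ | the edge $Z_v\to M$, and an $(m,m)$-link from $Z_v$ to $Y$ |

This is a mediation design.

The error of an interior vertex of a link reaches the principal vertices only through the end of that link. Eliminating the interior vertices thus gives a linear SEM on the principal vertices. Its coefficients are the values of the links and edges, and its errors are uncorrelated. These *effective errors* can have any positive variances, since the interior variances can be made small.

We use the effective errors of the principal vertices other than $X$ as sources. By Proposition 2.3 and Lemma 6.1, $\Delta_\rho(\mathbf Z)$ is the supremum of $\alpha|\theta^J_M|$ over all path coefficients and all bases $J$.

*Step 2: omitting some $Z_v$.* Suppose that $Z_v\notin\mathbf Z$ for some $v\ne t$, and set all path coefficients to one. The effective error of $Z_v$ enters $\tilde M$ with coefficient $1$ and $\tilde Y$ with coefficient $K$. It enters no other regressor, so its equation is $\theta_M=K$. Its column is nonzero and therefore extends to a basis. Hence $\Delta_\rho(\mathbf Z)\ge K$.

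*Step 3: the remaining sets.* Now suppose that $\mathbf Z$ contains every $Z_v$. Orient an undirected edge $e=(v,w)$ from $v$ to $w$ if $W_e\in\mathbf Z$, and from $w$ to $v$ otherwise. Call the resulting digraph $F_{\mathbf Z}$. Every orientation arises in this way.

Subtract from $\tilde M$ and $\tilde Y$ the direct contributions of the $Z_v$ with $v\neq t$. Also subtract from each regressor $Z_w$, including $\tilde M$, the direct contributions of the included $W_e$. These operations do not change $\theta_M$, which we now denote by $\theta_t$.

The unknowns are the $\theta_v$ and one unknown $\eta_e$ for each included $W_e$. The sources give the following equations.

- The error of $Z_v$ gives $\theta_v=0$.
- The error of $W_e$, where $e=(v,w)$, gives $\eta_e=0$ if $W_e$ is included, and $\theta_w=0$ otherwise.
- $U_0$ gives $c_0\theta_s=b_0$, where $c_0\ge2^{j_0}$ and $b_0\in[1,\rho]$.
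- $U_e$ gives $c_e\theta_v+d_e\theta_w=0$, with an additional multiple of $\eta_e$ on the left if $W_e$ is included.

The error of $Y$ has a zero column and belongs to no basis.

Here $c_e\in[K,K\rho^L]$. If $e$ is an arc or $W_e$ is included, then $d_e\in[1,\rho^L]$. Otherwise the paths through $W_e$ also contribute, and $d_e\in[K^2+1,(K^2+1)\rho^L]$.

Define the *gain* of $e$ to be $c_e/d_e$ from $v$ to $w$, and $d_e/c_e$ from $w$ to $v$. The ranges above give two bounds.

- In the direction of $e$ in $F_{\mathbf Z}$, the maximal gain lies in $[\Gamma,(1+K^{-2})\Gamma]$.
- In the opposite direction, the gain is at most $\Gamma/K^2$.

*Step 4: the basic solutions.* Take any basis. For an included $W_e$, the unknown $\eta_e$ appears in only two equations. If $\eta_e=0$ is in the basis, substitute it and discard that equation. Otherwise, the equation of $U_e$ is in the basis and only determines $\eta_e$, so discard it together with $\eta_e$. A nonsingular system in the $\theta_v$ remains.

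The two-term equations of this system form a subgraph of $F$, regarded as undirected. The system is block diagonal over the components of that subgraph. If the block containing $t$ does not include the equation of $U_0$, then it is homogeneous and $\theta_t=0$. Otherwise, the subgraph contains a simple path from $s$ to $t$, and

$$
|\theta_t|=\frac{b_0}{c_0}\times(\text{product of the gains along this path}). \tag{6.2}
$$

Suppose that $F_{\mathbf Z}$ has no directed Hamiltonian path from $s$ to $t$. Then the path in (6.2) has at most $n-2$ steps or contains a step against the orientation. Since $\Gamma\ge K$, its product of gains is at most

$$
(1+K^{-2})^n\,\Gamma^{n-1}/K\le2\Gamma^{n-1}/K .
$$

Using $\alpha b_0/c_0\le\rho^2 2^{-j_0}$ and (6.1), we obtain

$$
\Delta_\rho(\mathbf Z)\le4/\sqrt K. \tag{6.3}
$$

Suppose instead that such a Hamiltonian path exists. Take the equation of $U_0$, the equations of the $U_e$ along the path, and all the equations $\eta_e=0$. They form a triangular system and hence a basis. Different $e$ use disjoint links, so all gains on the path can be maximized simultaneously, with $\alpha=b_0=\rho$ and $c_0=2^{j_0}$. By (6.1) and (6.2), this basis satisfies

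$$
\alpha|\theta^J_M|\ge\rho^2\Gamma^{n-1}2^{-j_0}\ge\sqrt K. \tag{6.4}
$$

Together with Step 2, this shows that every admissible set falls into one of two cases. If it contains all the $Z_v$ and $F_{\mathbf Z}$ has no directed Hamiltonian path from $s$ to $t$, then (6.3) holds. Otherwise, some basis satisfies $\alpha|\theta^J_M|\ge\sqrt K$ at path coefficients that all belong to $\{1,\rho\}$.

*Step 5: unit error variances.* This step is carried out only when $\rho>1$. To each principal vertex other than $X$, attach a *feeder*, that is, a directed path of $\ell$ new hidden vertices pointing into it. Feeders change only the variances of the effective errors, so (6.3) remains true.

Consider a set in the second case above, with its coefficients in $\{1,\rho\}$ and its basis $J$. The matrix formed by $C$ and $b^\top$ has $\nu=O(n^2)$ columns and at most $\nu+1$ rows. Its entries are rationals of $O(nm)$ bits over a common denominator. Hence there is a polynomial $q_1$, independent of the set, such that $R=2^{q_1(n)m}$ has two properties.

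- Every nonzero minor of this matrix has absolute value in $[1/R,R]$.
- With unit error variances and no feeders, every effective variance lies in $[1,R]$.

Let the sources in $J$ have a variance $\Lambda$ times the common variance of the others, where $\Lambda=2^{\nu+1}\rho R^6$. In Lemma 6.1, every other basis then has weight at most $R^4/\Lambda$, and every basic solution has coordinates of absolute value at most $R^2$. Therefore

$$
\alpha|\theta_M-\theta^J_M|\le\rho\cdot2^\nu\cdot\frac{R^4}{\Lambda}\cdot2R^2=1,
$$

and so $|\gamma|\ge\sqrt K-1$.

It remains to realize these variances. With unit error variances and a common coefficient $a\in[1,\rho]$, a feeder adds $\sum_{i=1}^\ell a^{2i}$ to the effective variance. Each effective variance can thus take any value in $[R+\ell,\rho^{2\ell}]$, independently of the others. Choose $\ell$ with $\rho^{2\ell}\ge\Lambda(R+\ell)$. Since $\rho>1$ is fixed, $\ell$ can be taken to be at most $m$ times a polynomial in $n$. It follows that $\Delta^1_\rho(\mathbf Z)\ge\sqrt K-1$ for every set in the second case.

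*Step 6: the size of the gap.* The design has $N\le q(n)m$ vertices for a polynomial $q$. Choose $m$ polynomial in $n$ with $m^\delta\ge4q(n)$. The design can then be constructed in polynomial time, and $N^{1-\delta}\le m/4$. Since $m\ge8$,

$$
4/\sqrt K\le2^{-m/4}\le\varepsilon_N,\qquad \sqrt K-1\ge2^{m/4}\ge1/\varepsilon_N .
$$

Thus (a) holds if some orientation of $F$ has no directed Hamiltonian path from $s$ to $t$, and (b) holds otherwise. Lemma 6.3 gives (i).

For (ii), take $F$ without undirected edges and $\mathbf Z=\{M\}\cup\mathbf O$. Statement (iii) follows from Step 5 and the inequality $\Delta^1_\rho\le\Delta_\rho$. ∎

**Proof of Corollary 3.3.** A rule that made neither error would, by Theorem 3.2(ii), supply efficiently checkable certificates for a coNP-hard problem. The second statement follows from Theorem 3.2(i). ∎

**Proof of Proposition 3.4.** Let $A$ be the matrix of path coefficients. Apply Lemma 6.1 with the errors as sources, so that $C$ and $b^\top$ consist of rows of $(I-A)^{-1}$. This gives $\Delta_1(\mathbf Z)=\max_J|\theta^J_X-\tau|$, where each $\theta^J_X$ is a ratio of two minors of $(I-A)^{-1}$.

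Since $\det(I-A)=1$, these minors equal complementary minors of $I-A$ up to sign. They are therefore integers, and Hadamard's inequality bounds their absolute values by $N^{N/2}$. The effect $\tau$ counts directed paths, so it is an integer between $0$ and $2^N$. The stated bounds follow.

A basis $J$ with $|\theta^J_X-\tau|>\varepsilon$ is an efficiently checkable certificate that $\Delta_1(\mathbf Z)>\varepsilon$. This proves both membership claims. ∎

**Proof of Theorem 3.5.** For literals $p_1,p_2,p_3$, let the constraint $T(p_1,p_2,p_3)$ state that either exactly one of $p_1,p_2$ is true or all three literals are true.

Given a 3-CNF formula, replace each clause $a\vee b\vee c$ by the constraints $T(\neg a,y,c)$ and $T(b,y,y')$, where $y$ and $y'$ are new variables.

- If $a$ or $c$ is true, both constraints hold with $y$ and $y'$ true.
- If only $b$ is true, both hold with $y$ false.
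- If $a,b,c$ are all false, the first constraint forces $y$ to be false, and then the second fails.

Thus the constraints are satisfiable exactly when the formula is. In every constraint, $p_1$ and $p_2$ involve different variables.

*The design.* Start with $X\to M\to Y$, $X\to Y$, and a hidden root $H_0$ with $M\leftarrow H_0\to Y$. For each variable $i$, add hidden roots $U_i,H_i,H_i'$, observed vertices $P_i,Q_i$, and the edges

$$
U_i\to P_i\leftarrow H_i,\qquad P_i\to M\leftarrow H_i,\qquad
U_i\to Q_i\leftarrow H_i',\qquad Q_i\to Y\leftarrow H_i' .
$$

For a literal $p$ of variable $i$, write $U_p=U_i$. Let $\sigma_p=1$ if $p$ is positive and $\sigma_p=-1$ otherwise. For each constraint $T(p_1,p_2,p_3)$, add two new observed vertices $C,D$ and the edges

$$
U_{p_1}\to C\leftarrow U_{p_2},\qquad C\to D\leftarrow U_{p_3},\qquad D\to Y .
$$

The edges from $U_{p_1},U_{p_2},U_{p_3}$ to $C$ and $D$ have signs $\sigma_{p_1},\sigma_{p_2},\sigma_{p_3}$. All other edges are positive. The set $\mathbf O$ consists of all the vertices $P_i,Q_i,C,D$.

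By Proposition 2.3, $\gamma\le0$ if and only if $\theta_M\ge0$. The sign of $\theta_M$ is that of the partial covariance of $\tilde M$ and $\tilde Y$ given $\mathbf Z\setminus\{M\}$.

We use one standard formula. Suppose that a vector $\zeta$ has diagonal covariance matrix $\Omega$, and that the covariates are $f_k^\top\zeta+e_k$. Here the $e_k$ have variances $\omega_k$ and are uncorrelated with each other and with $\zeta$. Then the partial covariance matrix of $\zeta$ given the covariates is

$$
\Bigl(\Omega^{-1}+\sum_k f_kf_k^\top/\omega_k\Bigr)^{-1}. \tag{6.5}
$$

*A satisfying assignment gives case (a).* Encode the assignment by $x_i=1$ for true and $x_i=-1$ for false. Include $P_i$ and $Q_i$ exactly when $i$ is false. Include $C$ and $D$ when exactly one of $p_1,p_2$ is true, and omit both otherwise. In the latter case, all three literals of the constraint are true.

Let $\zeta$ consist of $H_0$, the $H_i$, the $H_i'$, and the variables $x_iU_i$. Subtract from each included $D$ the contribution of $C$. Every included baseline covariate is then its own error plus a linear form in $\zeta$.

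For $P_i$, $Q_i$, and $C$, this form involves two coordinates with coefficients of opposite signs. For $D$, it involves one coordinate. The matrix inverted in (6.5) is therefore positive definite with nonpositive off-diagonal entries. The inverse of such a matrix is entrywise nonnegative.

Up to multiples of included covariates, $\tilde M$ is a nonnegative combination of the coordinates of $\zeta$, plus a combination of the errors of $M$ and the omitted $P_i$. Likewise, $\tilde Y$ is a nonnegative combination of the coordinates of $\zeta$, plus a combination of the errors of $Y$ and the omitted $Q_i,C,D$. These two groups of errors are disjoint and are uncorrelated with $\zeta$ and the included covariates. Hence $\theta_M\ge0$ for all parameters.

*A set as in case (a) gives a satisfying assignment.* Suppose that $\mathbf Z$ gives $\theta_M\ge0$ for all parameters. By continuity, this remains true when some path coefficients are set to zero.

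We retain only the edges of one path from $M$ to $Y$. Its interior non-colliders will lie outside $\mathbf Z$. Each of its colliders will either belong to $\mathbf Z$ or be a vertex $C\notin\mathbf Z$ with $D\in\mathbf Z$. In the latter case, we also retain $C\to D$.

Apply (6.5) to the hidden roots on the path, in their order along it. The matrix to be inverted is tridiagonal. Each off-diagonal entry has the sign of the product of the two edges entering the corresponding collider. If there are $k$ colliders, the corner entry of the inverse has the sign of $(-1)^k$ times the product of these entries. Consequently, $\theta_M$ has the *sign of the path*, defined as $(-1)^k$ times the product of its edge signs. Every such path must therefore be positive.

If $P_i\notin\mathbf Z$, put $x_i=1$ and call $M\leftarrow P_i\leftarrow U_i$ the *left arm* at $i$. If $P_i\in\mathbf Z$, put $x_i=-1$ and take $M\leftarrow H_i\to P_i\leftarrow U_i$ as the left arm. In both cases the arm has sign $x_i$. Define the *right arm*, from $U_i$ to $Y$, in the same way using $Q_i$ and $H_i'$.

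The two arms at $i$ form a path, so the right arm also has sign $x_i$. Declare $i$ true when $x_i=1$, and write $x_p=x_i$ for a literal $p$ of $i$. Then $p$ is true exactly when $\sigma_px_p=1$.

Now consider a constraint.

- If $C$ or $D$ belongs to $\mathbf Z$, join the left arm at $p_1$ to the right arm at $p_2$ through $U_{p_1}\to C\leftarrow U_{p_2}$. This path has sign $-(\sigma_{p_1}x_{p_1})(\sigma_{p_2}x_{p_2})$. Hence exactly one of $p_1,p_2$ is true.
- Otherwise, for each of the three literals $p$, continue the left arm at $p$ along the directed path through $D$ to $Y$. This path has sign $\sigma_px_p$. Hence all three literals are true.

In both cases, the constraint is satisfied.

*An unsatisfiable formula gives case (b).* By the preceding argument, every admissible set has parameters with $\theta_M<0$. The path $M\leftarrow H_0\to Y$ and continuity also give parameters with $\theta_M>0$. The parameter set is connected, so $\theta_M=0$ is attained as well. Since $\alpha>0$ is arbitrary and does not affect $\theta_M$, the bias $\gamma=-\alpha\theta_M$ takes every real value.

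Finally, $N$ is linear in the number of variables and clauses. Under the exponential time hypothesis, 3-SAT cannot be solved in time subexponential in that number (Impagliazzo et al., 2001). This proves the last claim. ∎
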